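\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ete}{\mathcal{E}_{\mathrm{te}}}
\newcommand{\Etr}{\mathcal{E}_{\mathrm{tr}}}
\newcommand{\Enull}{\mathcal{E}_{\mathrm{null}}}
\newcommand{\Rat}{\mathcal{R}}

\title{A Shorter Route to ``More is Better'':\\
{\Large Obligatory Overfitting from a Single Differential Inequality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simon, Karkada, Ghosh and Belkin gave two theorems in support of training large models to low training loss. Both concern the standard deterministic estimate of the risk of random feature regression. The first says that extra samples and features help once the ridge is tuned. The second locates the optimal ratio of train to test error for powerlaw tasks and shows that missing it costs a constant factor in risk. Its proof runs through thirteen lemmas.

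We derive the second theorem from two short lemmas, without evaluating any integral. A recurrence shows that the risk curve converges together with its derivatives, and an elementary differential inequality for the limit gives both conclusions. The result is slightly stronger than the original: for large sample size the optimal ridge is unique, and the lower bound on the risk holds with no error term. We also give a compact proof of the first theorem.
\end{abstract}

\section{Introduction}

Practitioners make their models as large as they can afford and train them until the training loss is far below the test loss. \citet{simon2024}, henceforth SKGB, justified both habits for random feature (RF) regression and its infinite-width limit, kernel ridge regression (KRR). Their Theorem~1 says that the optimally tuned risk falls as samples or features are added. Their Theorem~2 concerns the \emph{fitting ratio} $\Rat=\Etr/\Ete$ on tasks with powerlaw eigenstructure. It identifies the optimal ratio $\Rat^*$ and asserts that, up to a vanishing error,
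\[
\Ete/\Ete^*\;\ge\;1+C_\alpha\bigl(\sqrt{\Rat}-\sqrt{\Rat^*}\bigr)^2 .
\]
The second theorem has by far the longer proof, and it is our main subject.

What would make such a bound evident? Regard the risk as a function of $r=\sqrt{\Rat}$, and suppose we knew that
\[
\frac{d^2\Ete}{dr^2}\;\ge\;2C_\alpha\,\Ete .
\]
The right side is at least $2C_\alpha\Ete^*$, so the bound would be Taylor's theorem at the minimizer. We show that the limiting risk curve satisfies this inequality with room to spare.

How does one pass from the limit to a finite sample? A statement about curvature survives only if second derivatives converge. Here this costs almost nothing, because the sums that make up the risk belong to a family closed under differentiation. One comparison of a sum with an integral therefore controls all the sums and all their derivatives.

The paper makes the following contributions.
\begin{itemize}
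\item We give a short, self-contained proof of the obligatory overfitting theorem, with the full range of exponents, the stated rate and the stated constant (Theorem~\ref{thm:overfit}).
\item The same proof removes the error term from the lower bound and shows that the optimal ridge is unique. Strictly inside the interpolation regime, that ridge is exactly zero (Corollary~\ref{cor:interp}).
\item We prove monotonicity in samples and features in a single step, and determine when it is strict (Theorem~\ref{thm:more}). The original proof was already short and we keep its central idea, so the saving here is modest.
\end{itemize}

\section{Related work}

\textbf{Monotonicity at optimal ridge.}
\citet{nakkiran2021} proved monotonicity results for isotropic covariates, and \citet{patil2023} proved asymptotic sample-wise monotonicity for general ridge regression. The idea of comparing two RF models at a common eigenvalue threshold comes from Appendix~G of SKGB. \citet{ruben2025} extended the theorem to ensembles, for kernels of infinite rank. Our formula \eqref{eq:identity} is a rearrangement of the one they use (their $\rho$ is our $1-\theta$), and its numerator also appears in \citet{defilippis2024}.

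\textbf{KRR on powerlaw tasks.}
Replacing eigensums by integrals is a standard way to obtain decay rates \citep{bordelon2020,cui2021}. \citet{mallinar2022} found that interpolation amplifies noise by the factor $\alpha$. \citet{cheng2022} give sharp asymptotics for regularly varying spectra at a prescribed scaling of the ridge. \citet{wang2024} compute the tradeoff between train and test error at fixed noise, and \citet{velikanov2024} find a noiseless transition at $\beta=\alpha$ for general spectral algorithms. The only earlier proof of the obligatory overfitting theorem that we know is Appendix~I of SKGB.

\textbf{Borrowed ingredients.}
From that appendix we take the coordinate $r$, the limiting curve, the comparison of a unimodal sum with its integral, and the plan of using convexity away from $r=1$. Everything we need is reproved below. The differentiation rule \eqref{eq:recurrence} is familiar from calculations with degrees of freedom \citep[see, e.g.,][]{atanasov2024}, and our last step is the usual stability argument for a strongly convex minimum \citep{bonnans2000}. What we add is the use of \eqref{eq:recurrence} on the \emph{remainders}, and the inequality \eqref{eq:curvature}.

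\section{Preliminaries}

A task consists of summable kernel eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, square-summable target coefficients $v_i$, and a noise variance $\sigma^2\ge0$. For a threshold $\gamma>0$, write
\[
L_i=\frac{\lambda_i}{\lambda_i+\gamma},\qquad
z=\sum_i L_i,\qquad q=\sum_i L_i^2,\qquad B=\sum_i(1-L_i)^2v_i^2 .
\]
Given $n>0$ samples, $k>0$ features and ridge $\delta>0$, let $\kappa,\gamma>0$ solve
\begin{equation}\label{eq:fixed}
n=z+\delta/\kappa,\qquad k=z+k\kappa/\gamma .
\end{equation}
The risk estimates of SKGB are
\begin{equation}\label{eq:rf}
\Ete=\frac{\displaystyle\sigma^2+\sum_i\Bigl(1-L_i-\frac{\kappa\lambda_i}{(\lambda_i+\gamma)^2}\,\frac{k}{k-q}\Bigr)v_i^2}
{\displaystyle 1-\frac{q(k-2z)+z^2}{n(k-q)}},
\qquad
\Etr=\frac{\delta^2}{n^2\kappa^2}\,\Ete .
\end{equation}
Values at $\delta=0$ and $\delta=\infty$ are defined as limits. If $n=0$ or $k=0$, the predictor is zero and the risk is $\Enull=\sigma^2+\sum_iv_i^2$. Both theorems of SKGB are statements about these deterministic quantities, so we take \eqref{eq:rf} as a definition. Its accuracy for the true risk is studied by \citet{defilippis2024} and plays no part in the proofs.

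Eliminating $\kappa$ from \eqref{eq:fixed} gives $\delta=\gamma(n-z)(1-z/k)$. Call $\gamma$ \emph{admissible} if $z<\min(n,k)$. Since $z$ decreases with $\gamma$, the admissible thresholds form an interval $(\gamma_0,\infty)$, on which $\delta$ increases from $0$ to $\infty$. Tuning the ridge is thus the same as choosing an admissible threshold.

KRR is the case $k=\infty$. There $\gamma=\kappa$, and
\begin{equation}\label{eq:krr}
\Ete=\frac{\sigma^2+B}{1-q/n},\qquad r=\sqrt{\Rat}=1-\frac zn .
\end{equation}
We write $\Ete^*$ for the minimum of $\Ete$ over $\delta\in[0,\infty]$, and $\Rat^*$ for the fitting ratio at the minimizer.

\section{Adding samples or features lowers the optimal risk}

\begin{theorem}[More is better; SKGB, Theorem 1]\label{thm:more}
For any task, and any $n'\ge n\ge0$ and $\infty\ge k'\ge k\ge0$,
\[
\Ete^*(n',k')\le\Ete^*(n,k).
\]
If $(n',k')\ne(n,k)$ and $\sum_i\lambda_iv_i^2>0$, the inequality is strict unless $\min(n',k')=0$ or $\Ete^*(n,k)=0$.
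\end{theorem}

The two exceptions are not listed by SKGB, but they are unavoidable. In the first, both models predict zero. In the second, which requires a kernel of finite rank, there is no error left to remove.

The proof is in Appendix~\ref{app:more}. It puts \eqref{eq:rf} in a form that visibly decreases in both $n$ and $k$ at fixed $\gamma$. No derivative is needed, and neither $\kappa$ nor $\delta$ has to be tracked.

\section{Powerlaw tasks force overfitting}

For the rest of the main text we take $k=\infty$.

\begin{definition}[Powerlaw eigenstructure]
Let $\alpha>1$ and $1<\beta<2\alpha+1$. A task has \emph{$\alpha,\beta$ powerlaw eigenstructure} if $\lambda_i=i^{-\alpha}$ and $v_i^2=i^{-\beta}$ for all but finitely many $i$.
\end{definition}

All eigenvalues of such a task are positive. As $\delta$ runs over $[0,\infty]$, the quantity $r$ increases continuously from $0$ to $1$, so it can serve as the tuning parameter.

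\textbf{The noise level.}
Following SKGB, we measure noise against the error of the noiseless interpolator:
\begin{equation}\label{eq:noise}
\sigma^2=s\cdot\Ete\big|_{\sigma^2=\delta=0}.
\end{equation}
The relative level $s$ (their $\sigma^2_{\mathrm{rel}}$) may vary with $n$ within a fixed interval $[0,\bar s]$. Implied constants, and the meaning of ``large $n$,'' depend only on $(\lambda_i)$, $(v_i)$ and $\bar s$.

\begin{theorem}[Obligatory overfitting; sharpens SKGB, Theorem 2]\label{thm:overfit}
Fix a task with $\alpha,\beta$ powerlaw eigenstructure. Put $\eta=\min(1,2\alpha+1-\beta)$ and $C_\alpha=(\alpha-1)^2/\alpha^2$. Let $r_*$ be the unique root in $[0,1)$ of
\[
P(r)=\alpha-\beta-(\alpha-1)\beta r+\alpha(\alpha-1)(1-r)^\beta s,
\]
or $r_*=0$ if there is none. For all large $n$, the optimal ridge is unique and
\begin{equation}\label{eq:location}
\Rat^*=r_*^2+O(n^{-\eta}).
\end{equation}
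Moreover, for all large $n$ and every $\delta\ge0$,
\begin{equation}\label{eq:growth}
\frac{\Ete}{\Ete^*}\ge1+C_\alpha\bigl(\sqrt{\Rat}-\sqrt{\Rat^*}\bigr)^2 .
\end{equation}
\end{theorem}

SKGB state \eqref{eq:growth} with an additional term $O(n^{-\eta})$. Our proof, in Appendix~\ref{app:overfit}, dispenses with their closed-form integrals, the removable singularity of those formulas at $\beta=\alpha+1$, and the preliminary scaling bounds on the optimal risk, threshold and ridge.

It also settles two points that the longer argument leaves open. Lemmas~11 and~13 of SKGB differentiate an expansion whose remainder has been bounded only in value; our Lemma~\ref{lem:sums} supplies the derivative bounds. Their Lemma~12 reaches the constant $C_\alpha/2$, whereas their theorem states $C_\alpha$; our Lemma~\ref{lem:curve} shows that the stated constant is correct.

\begin{corollary}\label{cor:interp}
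For fixed $s$, we have $\Rat^*\to0$ if and only if
\[
s\le\frac{\beta-\alpha}{\alpha(\alpha-1)} .
\]
If this inequality is strict, the optimal ridge is exactly zero for all large $n$.
\end{corollary}

The first assertion is Corollary~1 of SKGB.

\section{Discussion}

The proof separates the roles of the hypotheses. The powerlaw tails and the condition $\beta<2\alpha+1$ serve only to make the risk curve converge. The cost of mistuning comes from the shape of the limit, which needs only $\alpha,\beta>1$ and $s\ge0$. The values of the integrals never matter, because one is absorbed by passing to the fitting ratio and another by normalizing the risk. All that survives is the ratio $q/z\to1-1/\alpha$, whose square is $C_\alpha$.

Our scope is that of the original theorems. The results concern the deterministic estimate \eqref{eq:rf}, and exact uniqueness of the optimal ridge is a statement about that estimate only. We do not claim that $C_\alpha$ is the best possible constant.

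\appendix

\section{Proof of Theorem~\ref{thm:more}}\label{app:more}

Let $n,k>0$, and put
\[
V=\sum_iL_i(1-L_i)v_i^2,\qquad \theta=\frac{z-q}{k-q}\in[0,1].
\]
By \eqref{eq:fixed} we have $k\kappa/\gamma=k-z$, so the coefficient of $v_i^2$ in \eqref{eq:rf} is $1-L_i-(1-\theta)L_i(1-L_i)$. Also $q(k-2z)+z^2=q(k-q)+(z-q)^2$. Hence
\begin{equation}\label{eq:identity}
\Ete=\frac{\sigma^2+B+\theta V}{1-\bigl(q+\theta(z-q)\bigr)/n}.
\end{equation}
For admissible $\gamma$, the denominator is at least $1-z/n>0$. The quantities $z,q,B,V$ depend only on $\gamma$, and $\theta$ is nonincreasing in $k$. So increasing $n$ or $k$ keeps $\gamma$ admissible and does not increase \eqref{eq:identity}. This proves the weak inequality when $n,k>0$.

As $\gamma\to\infty$, we have $z,\theta,V=O(\gamma^{-1})$ and $q=O(\gamma^{-2})$, so
\begin{equation}\label{eq:large}
\Ete=\Enull-2\gamma^{-1}\sum_i\lambda_iv_i^2+O(\gamma^{-2}).
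\end{equation}
Applied to $(n',k')$, this gives both claims when $\min(n,k)=0<\min(n',k')$. If $\min(n',k')=0$, both risks equal $\Enull$.

\textbf{Strictness.}
Let $n,k>0$ and $\sum_i\lambda_iv_i^2>0$. By \eqref{eq:large}, the optimum for $(n,k)$ is attained at some finite $\gamma\ge\gamma_0$. If this $\gamma$ is positive, then $B$, $q$ and $z-q$ are positive, so increasing $n$ or $k$ strictly decreases \eqref{eq:identity}. This finishes the proof when more than $\min(n,k)$ eigenvalues are positive, since then $\gamma_0>0$. In particular, it covers every kernel of infinite rank.

\textbf{Kernels of small rank.}
It remains to treat rank $d\le\min(n,k)$, with $\Ete^*(n,k)>0$ attained as $\gamma\to0$. Put $\sigma_0^2=\sigma^2+\sum_{i>d}v_i^2$ and $h=\sum_{i\le d}1/\lambda_i$. Then
\[
\sigma^2+B=\sigma_0^2+O(\gamma^2),\qquad q=d-2h\gamma+O(\gamma^2),\qquad V,\ z-q=O(\gamma).
\]
If $\sigma_0>0$, finiteness of the optimum forces $n>d$, and $\Ete^*(n,k)=\sigma_0^2/(1-d/n)$. If $n'>n$, the risk of the larger model tends to $\sigma_0^2/(1-d/n')$. If $n'=n$, then $k'>d$, so the larger model has $\theta=O(\gamma)$ and risk
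\[
\frac{\sigma_0^2+O(\gamma^2)}{1-d/n+2h\gamma/n+O(\gamma^2)} .
\]
In both cases its risk tends to zero if $\sigma_0=0$, and is below $\sigma_0^2/(1-d/n)$ for small $\gamma>0$ if $\sigma_0>0$. \qed

\section{Proof of Theorem~\ref{thm:overfit}}\label{app:overfit}

Put $a=1-1/\alpha$, so that $C_\alpha=a^2$. An estimate holds \emph{in $C^2(J)$} if the remainder and its first two derivatives obey the stated bound uniformly on the interval $J$.

\subsection{The eigensums converge with their derivatives}

\begin{lemma}\label{lem:sums}
There are constants $b,c>0$ such that, under the substitution $\kappa=(c/(nx))^\alpha$,
\[
\frac zn=x+O(n^{-1}),\qquad
\frac qn=ax+O(n^{-1}),\qquad
\frac{B}{bn^{1-\beta}}=x^{1-\beta}+O(n^{-\eta})
\]
in $C^2(J)$, as functions of $x$, for each fixed compact interval $J\subset(0,\infty)$.
\end{lemma}

\begin{proof}
Write $t=\kappa^{-1/\alpha}$. Let $p>0$, and take weights with $w_i=i^{p-1}$ for all but finitely many $i$. For integers $m>p/\alpha$, define
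\[
S_m(t)=\sum_iw_iL_i^m,\qquad
I_m(t)=\int_0^\infty\frac{y^{p-1}\,dy}{(1+(y/t)^\alpha)^m}=t^pI_m(1).
\]
The integrand $f$ is unimodal, because $yf'(y)/f(y)$ is decreasing. On $[1,\infty)$ it is at most $1$ if $p\le1$, and at most $t^{p-1}$ if $p\ge1$. Therefore
\[
\Bigl|\sum_{i\ge1}f(i)-\int_1^\infty f\Bigr|\le\int_1^\infty|f'|\le2(1+t^{p-1}).
\]
The integral over $[0,1]$ and the finitely many exceptional terms contribute $O(1)$. Thus $S_m-I_m=O(1+t^{p-1})$ for each $m>p/\alpha$.

Both $L_i$ and $(1+(y/t)^\alpha)^{-1}$ solve $t\,\partial_tL=\alpha L(1-L)$. By dominated convergence,
\begin{equation}\label{eq:recurrence}
tS_m'=m\alpha(S_m-S_{m+1}),\qquad tI_m'=m\alpha(I_m-I_{m+1}).
\end{equation}
So $t\,\partial_t$ maps each remainder $S_m-I_m$ to a combination of two such remainders, and the bound $O(1+t^{p-1})$ survives two applications of it. With $t=nx/c$ we have $t\,\partial_t=x\,\partial_x$, and hence
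\[
n^{-p}S_m=I_m(1)\,(x/c)^p+O(n^{-p}+n^{-1})\quad\text{in }C^2(J).
\]

First take $w_i=1$ and $p=1$, so that $S_1=z$ and $S_2=q$, and set $c=I_1(1)$. Since $I_1$ is linear in $t$, \eqref{eq:recurrence} reads $I_1=\alpha(I_1-I_2)$, that is, $I_2=aI_1$. This gives the first two estimates.

Next take $w_i=v_i^2/\lambda_i^2$ and $p=2\alpha+1-\beta\in(0,2\alpha)$. Then $B=t^{-2\alpha}S_2$, which gives the third estimate with $b=c^{\beta-1}I_2(1)$ for this $p$.
\end{proof}

\subsection{The limiting curve satisfies a differential inequality}

\begin{lemma}\label{lem:curve}
On $[0,1)$, the function
\[
F(r)=\frac{\alpha s+(1-r)^{1-\beta}}{1-a(1-r)}
\]
has $r_*$ as its unique minimizer, and
\begin{equation}\label{eq:curvature}
F''(r)\ge\bigl(2a^2+2a^3(1-r)\bigr)F(r).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=1-r$, and let $N$ and $D$ be the numerator and denominator of $F$. Primes denote derivatives in $r$. We have
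\[
\alpha u^\beta D^2F'=(\beta-1)\bigl(\alpha-(\alpha-1)u\bigr)-(\alpha-1)(\alpha su^\beta+u)=-P(r).
\]
Since $P$ is strictly decreasing and $P(1)=\alpha(1-\beta)<0$, the unique minimizer is $r_*$.

Put $\mu=N'/N$ and $\nu=D'/D$. Since $0<\mu\le(\beta-1)/u$,
\[
\mu'=\mu\Bigl(\frac\beta u-\mu\Bigr)\ge\frac\mu u,\qquad
\nu=\frac{a}{1-au}\ge a+a^2u,\qquad \nu'=-\nu^2 .
\]
Differentiating $F'=(\mu-\nu)F$ gives
\[
\frac{F''}{F}\ge\nu^2+\frac\mu u+(\nu-\mu)^2 .
\]
The first term is at least $a^2+2a^3u$. If $\mu\ge a^2u$, the second term is at least $a^2$. Otherwise $\nu-\mu\ge a$, and the third term is at least $a^2$.
\end{proof}

\subsection{Deducing the theorem}

Let $G(r)=\Ete/(bn^{1-\beta})$. Define $r_1\in(0,1)$, independently of $n$ and $s$, by
\[
(1-r_1)^{1-\beta}=3\alpha(1+\alpha\bar s).
\]
The right side is at least $3F(0)$. Throughout, $n$ is large.

\textbf{The risk inherits the inequality.}
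Apply Lemma~\ref{lem:sums} with $J=[(1-r_1)/2,\,2]$. By \eqref{eq:krr}, $r=1-x+O(n^{-1})$ in $C^2(J)$. This map is therefore invertible, its image contains $[0,r_1]$, and the formulas $x'=1/r'$ and $x''=-r''/(r')^3$ give $x=1-r+O(n^{-1})$ in $C^2([0,r_1])$. By the chain rule,
\[
1-\frac qn=1-a(1-r)+O(n^{-1}),\qquad
\frac{B}{bn^{1-\beta}}=(1-r)^{1-\beta}+O(n^{-\eta})
\]
in $C^2([0,r_1])$. Evaluating at $r=0$ and using \eqref{eq:noise} gives $\sigma^2/(bn^{1-\beta})=\alpha s+O(n^{-\eta})$. Since $1-a(1-r)\ge1/\alpha$, we may divide, and obtain
\begin{equation}\label{eq:close}
G=F+O(n^{-\eta})\quad\text{in }C^2([0,r_1]).
\end{equation}
As $F\ge1$, Lemma~\ref{lem:curve} gives $F''-2a^2F\ge2a^3(1-r_1)$ on this interval. That margin is fixed, so
\begin{equation}\label{eq:Gcurv}
G''\ge2a^2G>0\quad\text{on }[0,r_1].
\end{equation}

\textbf{The cost of mistuning.}
Let $r\ge r_1$. Since $\Ete\ge B$ and $B$ increases with the ridge,
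\[
G(r)\ge(1-r_1)^{1-\beta}-O(n^{-\eta})\ge3F(0)-O(n^{-\eta})\ge2G(0).
\]
So $G$ is minimized in $[0,r_1)$, and by \eqref{eq:Gcurv} its minimizer $\hat r=\sqrt{\Rat^*}$ is unique. The last display also proves \eqref{eq:growth} for $r\ge r_1$, because the right side of \eqref{eq:growth} is less than $2$. On $[0,r_1]$ we have $G'(\hat r)(r-\hat r)\ge0$ and $G''\ge2a^2G(\hat r)$. Taylor's theorem gives
\[
G(r)\ge G(\hat r)\bigl(1+a^2(r-\hat r)^2\bigr),
\]
which is \eqref{eq:growth}.

\textbf{The position of the optimum.}
We have $r_*<r_1$, since $F\ge3F(0)$ on $[r_1,1)$. Minimality gives $F'(r_*)(\hat r-r_*)\ge0\ge G'(\hat r)(\hat r-r_*)$, whether or not either minimizer is $0$. As $F''\ge2a^2$,
\[
2a^2(\hat r-r_*)^2\le\bigl(F'(\hat r)-F'(r_*)\bigr)(\hat r-r_*)
\le\bigl(F'(\hat r)-G'(\hat r)\bigr)(\hat r-r_*).
\]
By \eqref{eq:close}, $\hat r=r_*+O(n^{-\eta})$. Squaring gives \eqref{eq:location}. \qed

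\subsection{Proof of Corollary~\ref{cor:interp}}

The stated condition is $P(0)\le0$, which is equivalent to $r_*=0$. The first claim follows from \eqref{eq:location}. If $P(0)<0$, then $F'(0)>0$, so $G'(0)>0$ for large $n$ by \eqref{eq:close}. Since $G$ is convex on $[0,r_1]$, its minimizer is $\hat r=0$. \qed

\end{document}
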